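\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[utf8]{inputenc}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\P{{\mathbb P}}
\def\G{{\mathscr{G}}}
\def\W{{\mathscr{W}}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cV{{\mathcal V}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Approximate controllability under exact linear projection constraints of infinite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

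\begin{document}
\maketitle

\begin{abstract}
We consider a system $y'=Ay+Bu$ in a Hilbert space, with a bounded control operator. Ervedoza proved that, under a unique continuation property, it can be approximately controlled while a projection of the control and a finite rank projection of the trajectory are prescribed exactly. We remove the restriction on the rank and obtain a necessary and sufficient condition. Our result also allows finitely many bounded outputs to follow any attainable signal exactly, at all times. In that case, the unique continuation property has to be tested on sources which are convolution quotients. For analytic semigroups, the targets compatible with such outputs are described by a resolvent test. For the Dirichlet heat equation with distributed control on a smooth bounded domain, we determine them for every finite family of $L^2$ sensors. Besides the sensors themselves, the obstructions come from the zeros of the system and from the waves that the sensors can emit before being detected in the control region.
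\end{abstract}

\section{Introduction}

This article deals with the approximate controllability, under exact linear constraints, of
\begin{equation}\label{Eq}
	y'=Ay+Bu \quad\hbox{in }(0,T),\qquad y(0)=y_0,
\end{equation}
where $T>0$ and $u\in L^2(0,T;U)$. The Hilbert spaces $H$ and $U$ are real. The first five assumptions below are those of \cite{Erv}.
\begin{itemize}
	\item[(H1)] $A$ is the generator of a $C_0$ semigroup $(e^{tA})_{t\geq0}$ on $H$.
	\item[(H2)] $B\in\mathscr L(U;H)$.
	\item[(H3)] $\G\subset L^2(0,T;U)$ is a closed subspace.
	\item[(H4)] $\W\subset L^2(0,T;H)$ is a closed subspace.
	\item[(H5)] $E\subset H$ is a subspace of finite dimension.
	\item[(H6)] $F\subset H$ is a subspace of finite dimension, whose elements we call sensors.
\end{itemize}
We write $\P_X$ for the orthogonal projection on a closed subspace $X$, and we study two questions.
\smallskip

\noindent{\bf Approximate controllability with projection constraints:} Given $y_0,y_1\in H$, $\varepsilon>0$, $g_*\in\G$ and $w_*\in\W$, is there a control $u$ such that
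\begin{equation}\label{Proj}
	\P_\G u=g_*,\qquad \P_\W y=w_*,
\end{equation}
and
\begin{equation}\label{Final}
	\norm{y(T)-y_1}_H\leq\varepsilon,\qquad \P_Ey(T)=\P_Ey_1\ ?
\end{equation}
{\bf The same problem with a constraint at all times:} Given moreover a reference control $\bar u\in L^2(0,T;U)$, with trajectory $\bar y$ issued from $y_0$, can one also ensure that
\begin{equation}\label{AllTimes}
	\P_Fy(t)=\P_F\bar y(t)\quad\hbox{for all }t\in[0,T]\ ?
\end{equation}
When $F\neq\{0\}$, condition \eqref{AllTimes} prescribes the projection of $y$ on the infinite dimensional space $L^2(0,T;F)$. Since $y$ is continuous, this projection cannot be arbitrary. The reference control only expresses that the prescribed value is attainable.

Ervedoza \cite[Theorem 1.1]{Erv} answered the first question positively when $\W$ is \emph{finite dimensional} and the following property holds for $(z_T,g,w)\in H\times\G\times\W$:
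\begin{equation}\label{UC}\tag{UC}
	\big(z'+A^*z=w\ \hbox{ and }\ B^*z=g\ \hbox{ in }(0,T),\quad z(T)=z_T\big)
	\quad\Longrightarrow\quad (z_T,g,w)=0.
\end{equation}
For a general $\W$, he obtained from \eqref{UC} the relaxed constraint $\norm{\P_\W y-w_*}\leq\varepsilon$, see \cite[Theorem 2.4]{Erv}. His exact results for a general $\W$ rest on observability inequalities which imply exact or null controllability.

To treat both questions with no assumption on $\dim\W$, we enlarge the class of adjoint solutions. We call \emph{kernel} a function $\rho\in L^2(0,T)$ whose support contains $0$. For a vector valued $v$ on $(0,T)$, we set
$$
	(\rho\star v)(t)=\int_0^{T-t}\rho(s)\,v(t+s)\,ds .
$$
Let $\cK_F$ be the set of $(z_T,g,w)\in H\times\G\times\W$ for which there exist a kernel $\rho$ and $f\in L^2(0,T;F)$ such that the overdetermined problem
\begin{equation}\label{Def-K}
	z'+A^*z=\rho\star w-\rho(T-\cdot)\,z_T+f\ \hbox{ and }\ B^*z=\rho\star g\ \hbox{ in }(0,T),\qquad z(T)=0,
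\end{equation}
has a (mild) solution. This is the system in \eqref{UC}, averaged against $\rho$, to which a source with values in $F$ has been added \emph{after} averaging. Finally, let
$$
	Z_F=\{\zeta\in H:\ (\zeta,0,0)\in\cK_F\}.
$$
This set does not depend on $\G$ and $\W$.

\begin{theorem}[Approximate controllability with constraints of arbitrary rank]\label{Thm-Main}
	Assume (H1)--(H4) and (H6). Then $Z_F$ is a closed subspace of $H$. For all $y_0$ and $\bar u$, the closure of the set of final states of the solutions of \eqref{Eq} satisfying \eqref{AllTimes} is $\bar y(T)+Z_F^\perp$. Moreover, the following assertions are equivalent.
	\begin{itemize}
	\item[(a)] For all $y_0\in H$, $\bar u\in L^2(0,T;U)$, $y_1\in\bar y(T)+Z_F^\perp$, $g_*\in\G$, $w_*\in\W$, $\varepsilon>0$ and $E$ as in (H5), there is a control $u\in L^2(0,T;U)$ for which \eqref{Proj}, \eqref{Final} and \eqref{AllTimes} hold.
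	\item[(b)] One has the unique continuation property
	\begin{equation}\label{UCF}\tag{UC$_F$}
		(z_T,g,w)\in\cK_F\quad\Longrightarrow\quad g=0\ \hbox{ and }\ w=0,
	\end{equation}
	and there are $C>0$ and a compact operator $\Lambda$ on $\G\times\W$ such that
	\begin{equation}\label{Obs}
		\norm{(g,w)}\leq C\norm{B^*z-g}_{L^2(0,T;U)}+\norm{\Lambda(g,w)}
	\end{equation}
	for all $(g,w,f)\in\G\times\W\times L^2(0,T;F)$, where $z'+A^*z=w+f$ and $z(T)=0$.
	\end{itemize}
\end{theorem}

The proof is in Section \ref{Sec-Main}. Estimate \eqref{Obs} involves no final datum, and it is automatic in two cases. If $\G$ and $\W$ are finite dimensional, take $\Lambda=I$. If $F=\{0\}$ and $\W$ is finite dimensional, write $\norm g\leq\norm{B^*z-g}+C\norm w$.

When $F=\{0\}$, the set $\cK_F$ consists exactly of the triples satisfying the left hand side of \eqref{UC}, see Section \ref{Subsec-Steps}. Thus \eqref{UC} means that \eqref{UCF} holds and $Z_F=\{0\}$, and the first question has the following answer.

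\begin{corollary}\label{Cor-F0}
	Assume (H1)--(H4). Problem \eqref{Proj}--\eqref{Final} is solvable for all $y_0$, $y_1$, $g_*$, $w_*$, $\varepsilon>0$ and $E$ as in (H5) if and only if \eqref{UC} holds and \eqref{Obs} holds, with $f=0$, for some $C$ and some compact $\Lambda$.
\end{corollary}

The case $\dim\W<\infty$ is \cite[Theorem 1.1]{Erv}, and Section \ref{Ex1} gives an application with $\dim\W=\infty$. This corollary only needs classical functional analysis. For the heat equation, however, the map $w\mapsto z$ is compact, so that \eqref{Obs} forces $\dim\W<\infty$. Constraints of infinite rank on its trajectories must therefore be restricted to attainable values, as in \eqref{AllTimes}. The case $F\neq\{0\}$ is the main subject of this article, and our next task is to compute $Z_F$.

\begin{theorem}[Resolvent test]\label{Thm-Analytic}
	Assume (H1), (H2) and (H6), and that the semigroup is analytic. Let $s_0\in\R$ be at least its growth bound, and let $R(s)=(s-A^*)^{-1}$. Then $\zeta\in Z_F$ if and only if
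	\begin{equation}\label{Test}
		B^*R(s)\zeta\in B^*R(s)F\quad\hbox{for all real $s>s_0$ outside a countable set.}
	\end{equation}
	In particular, $Z_F$ does not depend on $T$.
\end{theorem}

This is proved in Section \ref{Sec-Analytic}. We then apply it to the heat equation
\begin{equation}\label{Heat}
	\partial_ty-\Delta y=u\chi_\omega\ \hbox{ in }(0,T)\times\Omega,\qquad y=0\ \hbox{ on }(0,T)\times\partial\Omega .
\end{equation}
Here and below, $\Omega\subset\R^d$ is a smooth bounded connected open set, $\omega\subset\Omega$ is open and non-empty, $H=L^2(\Omega)$ and $U=L^2(\omega)$. Set $F_0=\{\phi\in F:\ \phi|_\omega=0\}$. Two families of functions will appear.
\begin{itemize}
	\item $\cV$ is the sum of all the finite dimensional spaces $V\subset H^2\cap H^1_0(\Omega)$ which consist of functions vanishing in $\omega$ and satisfy $\Delta V\subset V+F_0$. In the language of systems theory, it collects the root vectors of the invariant zeros of the adjoint system.
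	\item For $\delta\geq0$, $\cC_\delta$ is the span of the functions $p(t_0)$, where $t_0\geq 0$, $p$ solves
	\begin{equation}\label{Wave}
		\partial_{tt}p-\Delta p=f\ \hbox{ in }(0,\infty)\times\Omega,\qquad p|_{\partial\Omega}=0,\qquad p(0)=\partial_tp(0)=0
	\end{equation}
	for some $f\in L^2_{loc}([0,\infty);F_0)$, and $p(t)|_\omega=0$ whenever $0\leq t\leq t_0-\delta$.
\end{itemize}

\begin{theorem}[The obstructions for the heat equation]\label{Thm-Heat}
	For equation \eqref{Heat}, every $T>0$ and every finite dimensional subspace $F$ of $L^2(\Omega)$,
	\begin{equation}\label{Formula}
		Z_F=F+\bigcap_{\delta>0}\overline{\cV+\cC_\delta}.
	\end{equation}
\end{theorem}

If the sensors are linearly independent on $\omega$, then $F_0=\{0\}$ and $Z_F=F$, as expected. Sensors located away from $\omega$ behave very differently. We denote by $d_\Omega$ the geodesic distance in $\overline\Omega$.

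\begin{corollary}\label{Cor-Heat}
	For equation \eqref{Heat}, let $F$ be spanned by $N\geq1$ non-zero functions $\phi_1,\dots,\phi_N$, whose supports $K_j$ satisfy $r_j:=d_\Omega(K_j,\omega)>0$. Assume that \eqref{UC} holds for $\G=\{0\}$ and $\W=L^2(0,T;F)$, and that
	\begin{equation}\label{Sep}
		\forall j,\ \exists x_j\in\overline\omega,\qquad d_\Omega(x_j,K_j)=r_j\quad\hbox{and}\quad d_\Omega(x_j,K_i)>r_i\ \hbox{ for all }i\neq j,
	\end{equation}
	which is always true if $N=1$. Then $Z_F$ is infinite dimensional, and $Z_F^\perp$ is the closure of the set of $h\in L^2(\Omega)$ such that, for some $\delta>0$,
	$$
		\big\langle\cos(t\sqrt{-\Delta})\,h,\phi_j\big\rangle=0\qquad\hbox{for all }j\hbox{ and all }t\in[0,r_j+\delta].
	$$
\end{corollary}

Both results are proved in Section \ref{Sec-Heat}. They show that, although heat propagates at infinite speed, the targets compatible with \eqref{AllTimes} are governed by the travel times of waves from the sensors to $\omega$. The assumptions of Corollary \ref{Cor-Heat} hold, for $d\geq2$, when one measures the average over a convex polytope in $\Omega\setminus\overline\omega$ (Section \ref{Ex3}). Hence the relaxation in \cite[Theorem 2.4]{Erv} cannot be removed under \eqref{UC} alone, even for attainable $w_*$, and the kernels in \eqref{Def-K} are needed.

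Let us describe the other related works. The condition on $\P_Ey(T)$ comes from \cite{Zua,LZ}, and finitely many constraints on the control or on the state of parabolic equations were studied in \cite{Nak,MN}. In finite dimension, $Z_F^\perp$ is the largest controllability subspace contained in $F^\perp$, see \cite{Won}. For the infinite dimensional geometric theory and its difficulties, see \cite{Zwa,MR}. The recent works \cite{BZ,ABM,DL,LW} on parabolic equations study which outputs can be tracked, approximately or exactly. Our question is complementary: we ask what freedom is left for the final state once the output is fixed.

We also borrow several ideas. Convolution quotients are due to Mikusi\'nski \cite{Mik}. Our Lemma \ref{Lem-Div} is a semigroup analogue of division results for Sz.-Nagy--Foias contractions of class $C_0$, see \cite{Ber}; we give a direct proof. Relating the heat and wave equations is the classical transmutation idea, used for tracking in \cite{BZ}. The use of entire functions in Section \ref{Subsec-Upper} and the intersection over $\delta$ have a model in the work of Levinson and McKean \cite{LM}.
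\medskip

{\bf Outline.} Sections \ref{Sec-Main}, \ref{Sec-Analytic} and \ref{Sec-Heat} treat general semigroups, analytic semigroups and the heat equation, in this order. Section \ref{Sec-Examples} contains four examples. Section \ref{Sec-Further} discusses the limits of our results and answers a question of \cite{Erv} on null controllability.

\section{Approximate controllability: Proof of Theorem \ref{Thm-Main}}\label{Sec-Main}

\subsection{Main steps of the proof}\label{Subsec-Steps}

Let $y_u$ be the solution of \eqref{Eq} with $y_0=0$, and let
$$
	z[z_T,f](t)=e^{(T-t)A^*}z_T-\int_t^Te^{(s-t)A^*}f(s)\,ds
$$
be the solution of $z'+A^*z=f$, $z(T)=z_T$. Scalar products of functions of time are taken in $L^2(0,T)$. The duality identity reads
\begin{equation}\label{Duality}
	\langle u,B^*z[z_T,f]\rangle=\langle y_u(T),z_T\rangle-\langle y_u,f\rangle .
\end{equation}
The controls satisfying \eqref{AllTimes} are the elements of $\bar u+\cN$, where $\cN$ is the closed subspace
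$$
	\cN=\{u\in L^2(0,T;U):\ \P_Fy_u(t)=0\hbox{ for all }t\in[0,T]\}.
$$
The proof rests on two lemmas, established in the following subsections.

\begin{lemma}\label{Lem-Dual}
	A triple $(z_T,g,w)\in H\times\G\times\W$ belongs to $\cK_F$ if and only if
	\begin{equation}\label{Orth}
		\langle y_u(T),z_T\rangle=\langle u,g\rangle+\langle y_u,w\rangle\qquad\hbox{for all }u\in\cN .
	\end{equation}
\end{lemma}

If $F=\{0\}$, then $\cN=L^2(0,T;U)$ and \eqref{Orth} means $B^*z[z_T,w]=g$. This is the description of $\cK_F$ used for Corollary \ref{Cor-F0}.

\begin{lemma}\label{Lem-Exact}
	Let $Y$ be a Hilbert space, let $\Phi\in\mathscr L(\cN;H)$, and let $M\in\mathscr L(\cN;Y)$ be onto. If $(\eta,c)$ lies in the closure of $\Ran(\Phi,M)$, then for all $\varepsilon>0$ and $E$ as in (H5), there is $v\in\cN$ such that
	$$
		Mv=c,\qquad\norm{\Phi v-\eta}\leq\varepsilon,\qquad\P_E\Phi v=\P_E\eta .
	$$
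\end{lemma}

We use them with $Y=\G\times\W$, $\Phi v=y_v(T)$ and $Mv=(\P_\G v,\P_\W y_v)$. Lemma \ref{Lem-Dual} gives $Z_F=(\Ran\Phi)^\perp$, which is the first part of the theorem. It also gives
$$
	\Ran(\Phi,M)^\perp=\{(z_T,-g,-w):\ (z_T,g,w)\in\cK_F\}.
$$
Therefore,
\begin{equation}\label{Dense}
	\eqref{UCF}\quad\Longleftrightarrow\quad\overline{\Ran(\Phi,M)}=Z_F^\perp\times\G\times\W .
\end{equation}
By \eqref{Duality}, we have $M^*(g,w)=\P_\cN(g-B^*z[0,w])$, and the functions $B^*z[0,f]$ with $f\in L^2(0,T;F)$ form a dense subspace of $\cN^\perp$. Hence $\norm{M^*(g,w)}=\inf_f\norm{B^*z[0,w+f]-g}$, and \eqref{Obs} is equivalent to
\begin{equation}\label{Obs-M}
	\norm x\leq C\norm{M^*x}+\norm{\Lambda x}\qquad\hbox{for all }x\in Y.
\end{equation}

Assume (a), and apply it with $y_0=0$ and $\bar u=0$. By \eqref{Dense}, property \eqref{UCF} holds. Moreover $M$ is onto, so \eqref{Obs-M} holds with $\Lambda=0$.

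Conversely, assume (b). By \eqref{Dense}, $M$ has dense range, so $M^*$ is injective. Suppose that $\norm{x_k}=1$ and $M^*x_k\to0$. Every weak limit point of $(x_k)$ is then $0$, so $\Lambda x_k\to0$, contradicting \eqref{Obs-M}. This standard compactness-uniqueness argument shows that $M^*$ is bounded from below, that is, $M$ is onto. By \eqref{Dense}, Lemma \ref{Lem-Exact} applies to
$$
	\eta=y_1-\bar y(T),\qquad c=(g_*-\P_\G\bar u,\ w_*-\P_\W\bar y).
$$
The control $u=\bar u+v$ satisfies \eqref{Proj}, \eqref{Final} and \eqref{AllTimes}. This proves Theorem \ref{Thm-Main}.

\subsection{A division lemma}

For a locally integrable function $\alpha$ on $[0,\infty)$, let $\nu(\alpha)=\inf\supp\alpha\in[0,\infty]$, and let $(\alpha*\beta)(t)=\int_0^t\alpha(s)\beta(t-s)\,ds$. Functions given on a bounded interval are extended by $0$. Titchmarsh's convolution theorem \cite{Tit} states that
\begin{equation}\label{Titchmarsh}
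	\nu(\alpha*\beta)=\nu(\alpha)+\nu(\beta).
\end{equation}
Taking scalar products, this remains true if $\alpha$ is scalar and $\beta$ is continuous with values in a Hilbert space.

Let $(S_s)_{s\geq0}$ be a $C_0$ semigroup on a Hilbert space $X$, such that $S_T=0$. For $\rho\in L^2(0,T)$ and $x\in X$, set $\rho\star x=\int_0^T\rho(s)S_sx\,ds$. Then $\rho_2\star(\rho_1\star x)=(\rho_2*\rho_1)\star x$. We denote by $[k_1,\dots,k_N]$ the closed span of the vectors $S_sk_j$, for $s\geq0$ and $1\leq j\leq N$.

\begin{lemma}\label{Lem-Div}
	Let $m,k_1,\dots,k_N\in X$. Then $m\in[k_1,\dots,k_N]$ if and only if there are a kernel $\rho$ and $\theta_1,\dots,\theta_N\in L^2(0,T)$ such that
	\begin{equation}\label{Division}
		\rho\star m=\sum_{j=1}^N\theta_j\star k_j .
	\end{equation}
\end{lemma}

\begin{proof}
	Assume \eqref{Division}. Let $\ell$ be orthogonal to $[k_1,\dots,k_N]$, and set $\beta(t)=\langle S_{T-t}m,\ell\rangle$ on $[0,T]$. Since $S_{T-t+s}=0$ for $s\geq t$,
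	$$
		(\rho*\beta)(t)=\langle S_{T-t}(\rho\star m),\ell\rangle=0\qquad\hbox{for }t\in[0,T].
	$$
	By \eqref{Titchmarsh} and continuity, $\beta=0$ on $[0,T]$. Hence $\langle m,\ell\rangle=\beta(T)=0$, and $m\in[k_1,\dots,k_N]$.

	For the converse, we start with $N=1$ and write $k=k_1$. The case $k=0$ is trivial. Otherwise, let $\tau\in(0,T]$ be the first time at which $S_\tau k=0$. By Baire's theorem, there is $\ell\in X$ which is orthogonal to none of the non-zero vectors $S_{\tau-\tau/i}\,k$, $i=1,2,\dots$ For $x\in X$, define
	$$
		\theta_x(t)=\langle S_{\tau-t}x,\ell\rangle\ \hbox{ for }t\in[0,\tau],\qquad\theta_x(t)=0\ \hbox{ for }t>\tau .
	$$
	The function $\rho=\theta_k$ is continuous on $[0,\tau]$ and non-zero at each point $\tau/i$, so it is a kernel. Let $x=S_sk$ with $0\leq s\leq\tau$. Then $\theta_x(t)=0$ for $t\leq s$, and $\theta_x(t)=\rho(t-s)$ for $s\leq t\leq\tau$. Thus
	$$
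		\theta_x\star k=\int_s^\tau\rho(t-s)S_tk\,dt=\int_0^{\tau-s}\rho(t)S_{t+s}k\,dt=\rho\star x .
	$$
	Both sides are linear and continuous in $x$. Therefore $\rho\star m=\theta_m\star k$ for all $m\in[k]$.

	We conclude by induction on $N$. The space $X'=[k_1,\dots,k_{N-1}]$ is closed and invariant, so the case $N=1$ applies to the semigroup induced on $X/X'$. It provides a kernel $\rho_1$ and $\theta\in L^2(0,T)$ such that $\rho_1\star m-\theta\star k_N\in X'$. The induction hypothesis then provides a kernel $\rho_2$ and functions $\theta_j$ such that
	$$
		(\rho_2*\rho_1)\star m=(\rho_2*\theta)\star k_N+\sum_{j<N}\theta_j\star k_j .
	$$
	By \eqref{Titchmarsh}, the restriction of $\rho_2*\rho_1$ to $(0,T)$ is a kernel.
\end{proof}

\subsection{Proof of Lemma \ref{Lem-Dual}}

On $X=L^2(0,T;U)$, we take the left shift: $(S_sv)(t)=v(t+s)$ if $t+s<T$, and $0$ otherwise. The two meanings of $\star$ then coincide. Let $(\phi_j)_{1\leq j\leq N}$ span $F$, and set $k_j=B^*z[\phi_j,0]$. For $0\leq s\leq T$, we have $\langle u,S_sk_j\rangle=\langle y_u(T-s),\phi_j\rangle$. Hence $\cN^\perp=[k_1,\dots,k_N]$.

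By \eqref{Duality}, condition \eqref{Orth} says that $m=B^*z[z_T,w]-g$ belongs to $\cN^\perp$. By Lemma \ref{Lem-Div}, this is equivalent to the existence of a relation \eqref{Division}. Now, the formula for $z[z_T,w]$ and Fubini's theorem give
\begin{equation}\label{Average}
	\rho\star z[z_T,w]=z\big[0,\ \rho\star w-\rho(T-\cdot)z_T\big]\qquad\hbox{for all }\rho\in L^2(0,T).
\end{equation}
Thus \eqref{Division} is exactly \eqref{Def-K} with $f=\sum_j\theta_j(T-\cdot)\phi_j$, which is the general element of $L^2(0,T;F)$.\qed

\subsection{Proof of Lemma \ref{Lem-Exact}}

Choose $v_k\in\cN$ with $(\Phi v_k,Mv_k)\to(\eta,c)$, and let $M^+$ be a bounded right inverse of $M$. Replacing $v_k$ by $v_k+M^+(c-Mv_k)$, we may assume that $Mv_k=c$.

The space $E_0=\P_E\Phi(\Ker M)$ is finite dimensional, hence closed. It therefore contains
$$
	e_k=\P_E(\eta-\Phi v_k)=\lim_{l\to\infty}\P_E\Phi(v_l-v_k).
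$$
Let $J:E_0\to\Ker M$ be a linear right inverse of $\P_E\Phi$. Since $J$ is bounded and $e_k\to0$, the vector $v=v_k+Je_k$ has the three required properties for large $k$.\qed

\section{Analytic semigroups: Proof of Theorem \ref{Thm-Analytic}}\label{Sec-Analytic}

Let $n=\max_{s>s_0}\dim B^*R(s)F$. If $n=0$, then $B^*e^{tA^*}$ vanishes on $F$ for all $t$, so $\cN=L^2(0,T;U)$. In that case, $\zeta\in Z_F$ means that $B^*e^{tA^*}\zeta=0$ on $[0,T]$. By analyticity, this is equivalent to $B^*R(\cdot)\zeta\equiv0$, hence to \eqref{Test}. From now on, $n\geq1$.

\subsection{A determinantal form of the test}\label{Subsec-Det}

Choose $\phi_1,\dots,\phi_n\in F$ and $a_1,\dots,a_n\in U$ such that the analytic function
$$
	D(s)=\det\big(\langle B^*R(s)\phi_j,a_i\rangle\big)_{1\leq i,j\leq n}
$$
is not identically zero. For $x\in H$, let $D_j^x(s)$ be the same determinant with $\phi_j$ replaced by $x$, and set
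\begin{equation}\label{Xi}
	\Xi_x(s)=D(s)B^*R(s)x-\sum_{j=1}^nD^x_j(s)B^*R(s)\phi_j .
\end{equation}
If $D(s)\neq0$, the vectors $B^*R(s)\phi_j$ form a basis of $B^*R(s)F$. For such $s$, Cramer's rule shows that $B^*R(s)x\in B^*R(s)F$ if and only if $\Xi_x(s)=0$. Consequently, $\Xi_x\equiv0$ for all $x\in F$, and \eqref{Test} is equivalent to $\Xi_\zeta\equiv0$.

\subsection{Return to the time variable}

Fix an open sector around $(0,\infty)$ in which the semigroup is holomorphic and bounded on bounded sets. Let $\cA$ be the space of real continuous functions on $[0,\infty)$ which are $O(e^{st})$ for every $s>s_0$, and which have a holomorphic extension to this sector, bounded on bounded sets. The formula
$$
	(\alpha*\beta)(t)=t\int_0^1\alpha(\lambda t)\beta((1-\lambda)t)\,d\lambda
$$
shows that $\cA$ is stable under convolution. Moreover, $\langle B^*R(s)x,a\rangle$ is the Laplace transform of the function $t\mapsto\langle e^{tA}Ba,x\rangle$, which belongs to $\cA$. Hence $D$ and $D_j^\zeta$ are the Laplace transforms of some $\rho$ and $\theta_j$ in $\cA$. Since $\rho$ is analytic and non-zero, its restriction to $(0,T)$ is a kernel.

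Assume that $\Xi_\zeta\equiv0$. Inverting the Laplace transform and evaluating at $T-t$, we get
$$
	\rho\star B^*z[\zeta,0]=\sum_j\theta_j\star B^*z[\phi_j,0].
$$
By \eqref{Average}, $\zeta\in Z_F$.

Conversely, let $\zeta\in Z_F$, and fix $a\in U$. Let $C_i(s)$ be the determinant $D(s)$ with $a_i$ replaced by $a$. It is the Laplace transform of some $\gamma_i\in\cA$. Expanding each $D_j^x$ along its $j$-th column gives
$$
	\langle\Xi_x(s),a\rangle=\Big\langle B^*R(s)x,\ D(s)a-\sum_{i=1}^nC_i(s)a_i\Big\rangle\qquad\hbox{for all }x\in H.
$$
Consider the control $u(t)=\rho(t)a-\sum_i\gamma_i(t)a_i$ on $(0,\infty)$. For every $x\in H$, the function $\langle y_u(\cdot),x\rangle$ belongs to $\cA$, and its Laplace transform is $\langle\Xi_x,a\rangle$. Taking $x\in F$, we find $\P_Fy_u\equiv0$.

It follows that, for each $t\in[0,T]$, the control $u$ delayed by $T-t$ and restricted to $(0,T)$ belongs to $\cN$. Its final state is $y_u(t)$. By Lemma \ref{Lem-Dual}, $\langle y_u(t),\zeta\rangle=0$ on $[0,T]$, and then on $[0,\infty)$ by analyticity. Thus $\langle\Xi_\zeta,a\rangle\equiv0$. As $a$ is arbitrary, $\Xi_\zeta\equiv0$.\qed

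\section{The heat equation: Proofs of Theorem \ref{Thm-Heat} and Corollary \ref{Cor-Heat}}\label{Sec-Heat}

\subsection{Strategy}

Here $A=A^*$ is the Dirichlet Laplacian, $B^*$ is the restriction to $\omega$, and we take $s_0=0$. We set
$$
	P(t)=\frac{\sin(t\sqrt{-\Delta})}{\sqrt{-\Delta}},\qquad t\geq0,
$$
so that the solution of \eqref{Wave} with $f=\sum_j\theta_j\phi_j$ is $p=\sum_j\theta_j*P\phi_j$.

We first check that $Z_F=F+Z_{F_0}$. The inclusion $\supset$ is clear from \eqref{Test}. Let $\zeta\in Z_F$. For $s>0$ outside a countable set, there is $\varphi(s)\in F$ such that $R(s)(\zeta-\varphi(s))=0$ in $\omega$. Applying $s-\Delta$, we get $\zeta=\varphi(s)$ in $\omega$. Fix one such value $s_1$. Then $\varphi(s)-\varphi(s_1)\in F_0$, so $\zeta-\varphi(s_1)\in Z_{F_0}$ by \eqref{Test}.

We may thus assume that $F=F_0$ in the rest of this section. We shall prove two inclusions.

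\begin{lemma}\label{Lem-Lower}
	$\cV+\cC_0\subset Z_F$.
\end{lemma}

\begin{lemma}\label{Lem-Upper}
	$Z_F\subset\overline{\cV+\cC_\delta}$ for every $\delta>0$.
\end{lemma}

The gap between them is closed by shrinking the control region. For large $k$, let
$$
	\omega_k=\{x\in\omega:\ \dist(x,\R^d\setminus\omega)>1/k\},
$$
and let us display the control region in the notation. The sources in \eqref{Wave} vanish in $\omega$. By finite speed of propagation, a solution which vanishes in $\omega$ for $0\leq t\leq t_0-1/k$ vanishes in $\omega_k$ for $0\leq t\leq t_0$. Hence $\cC_{1/k}(\omega)\subset\cC_0(\omega_k)$. Clearly $\cV(\omega)\subset\cV(\omega_k)$. Lemma \ref{Lem-Lower}, applied to $\omega_k$, therefore gives
$$
	\bigcap_{\delta>0}\overline{\cV(\omega)+\cC_\delta(\omega)}\subset\bigcap_kZ_F(\omega_k).
$$
Let $\zeta$ belong to the right hand side. By Theorem \ref{Thm-Analytic}, for $s>0$ outside a countable set, all the affine spaces
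$$
	\{\varphi\in F:\ R(s)(\zeta-\varphi)=0\hbox{ in }\omega_k\}
$$
are non-empty. They decrease with $k$ and are finite dimensional, so they have a common point. Since $\bigcup_k\omega_k=\omega$, condition \eqref{Test} holds for $\omega$, and $\zeta\in Z_F(\omega)$. Together with Lemma \ref{Lem-Upper}, this proves Theorem \ref{Thm-Heat}.

\subsection{Proof of Lemma \ref{Lem-Lower}}

Let $V$ be as in the definition of $\cV$, and choose a linear map $\Gamma:V\to V$ such that $(\Delta-\Gamma)V\subset F$. For $\psi\in V$, the function $z(t)=e^{(T-t)\Gamma}\psi$ satisfies
\begin{equation}\label{Zero-Sol}
	z'+\Delta z\in L^2(0,T;F),\qquad B^*z=0,\qquad z(T)=\psi .
\end{equation}
By \eqref{Duality}, $\langle y_u(T),\psi\rangle=0$ for all $u\in\cN$, so $\psi\in Z_F$.

Next, let $p$ solve \eqref{Wave} and vanish in $[0,t_0]\times\omega$. For $\sigma>0$, set
$$
	q=\int_0^{t_0}\frac{\sinh(\sigma(t_0-t))}{\sigma}\,p(t)\,dt\in H^1_0(\Omega),\qquad
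	\varphi=\int_0^{t_0}\frac{\sinh(\sigma(t_0-t))}{\sigma}\,f(t)\,dt\in F.
$$
Two integrations by parts give $(\sigma^2-\Delta)q=\varphi-p(t_0)$. Since $q=0$ in $\omega$, we obtain $B^*R(\sigma^2)p(t_0)=B^*R(\sigma^2)\varphi$. By Theorem \ref{Thm-Analytic}, $p(t_0)\in Z_F$.\qed

\subsection{Proof of Lemma \ref{Lem-Upper}}\label{Subsec-Upper}

We first recall some complex analysis, for which we refer to \cite[Chapter 6]{RR} and \cite[Chapter 1]{dB}. A holomorphic function in $\Pi=\{\Re\sigma>0\}$ is of \emph{bounded type} if it is the quotient of two bounded holomorphic functions. These functions form an algebra, which contains the holomorphic functions with non-negative real part. A quotient of two of them is again of bounded type if it is holomorphic. Set
$$
	\mu(G)=\limsup_{\sigma\to+\infty}\sigma^{-1}\log|G(\sigma)| .
$$
\begin{itemize}
	\item[(i)] On non-zero functions of bounded type, $\mu$ is finite and $\mu(G_1G_2)=\mu(G_1)+\mu(G_2)$.
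	\item[(ii)] (Krein's theorem.) A non-zero even entire function $G$ which is of bounded type in $\Pi$ has exponential type equal to $\mu(G)$.
	\item[(iii)] An entire function of exponential type zero which is bounded on a line is constant.
	\item[(iv)] If $\alpha\not\equiv0$ is continuous with polynomial growth on $[0,\infty)$, its Laplace transform satisfies $\mu(\hat\alpha)=-\nu(\alpha)$.
\end{itemize}
In (iv), the inequality $\leq$ is obvious. Conversely, if $e^{L\sigma}\hat\alpha(\sigma)$ is bounded on $[1,\infty)$, the Phragm\'en--Lindel\"of principle in two quadrants shows that it is bounded for $\Re\sigma\geq1$. The Paley--Wiener theorem then gives $\nu(\alpha)\geq L$.

Let $\zeta\in Z_F$, and let $h$ be orthogonal to $\cV+\cC_\delta$. We have to show that $\langle\zeta,h\rangle=0$. We use the notation of Section \ref{Sec-Analytic}, and extend the scalar products bilinearly to complex valued functions. If $n=0$, then $e^{t\Delta}\zeta=0$ in $\omega$ for all $t>0$, and $\zeta=0$ by analyticity in space. We thus assume that $n\geq1$. Recall that $\Xi_\zeta\equiv0$.
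\medskip

\emph{Step 1. Orthogonality to $\cV$ produces an entire function.} The resolvent $R$ is meromorphic in $\C$. So are
$$
	\varphi(s)=\sum_{j=1}^n\frac{D_j^\zeta(s)}{D(s)}\,\phi_j\qquad\hbox{and}\qquad\Psi(s)=R(s)(\zeta-\varphi(s)),
$$
the latter with values in $H^2\cap H^1_0(\Omega;\C)$. Since $\Xi_\zeta\equiv0$, the function $\Psi(s)$ vanishes in $\omega$. At a pole $s_*$, write $\Psi(s)=\sum_{k\geq-m}\psi_k(s-s_*)^k$ and set $\psi_{-m-1}=0$. Each $\psi_k$ vanishes in $\omega$. Comparing the negative powers in $(s-\Delta)\Psi(s)=\zeta-\varphi(s)$, we find
$$
	(s_*-\Delta)\psi_k+\psi_{k-1}\in F+iF\qquad\hbox{for }-m\leq k\leq-1 .
$$
The real and imaginary parts of $\psi_{-m},\dots,\psi_{-1}$ thus span one of the spaces $V$ defining $\cV$, and they are orthogonal to $h$. Hence $Q(s)=\langle\Psi(s),h\rangle$ is entire.
\medskip

\emph{Step 2. Orthogonality to $\cC_\delta$ produces a delay.} For $x,x'\in H$, the function $\langle P(\cdot)x,x'\rangle$ is continuous and bounded. Its Laplace transform in $\Pi$ is $\langle R(\sigma^2)x,x'\rangle$. Therefore
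$$
	D(\sigma^2)=\hat\alpha(\sigma),\qquad D_j^\zeta(\sigma^2)=\hat\alpha_j(\sigma)
$$
for some real continuous functions $\alpha\not\equiv0$ and $\alpha_j$ of polynomial growth. Let $L=\nu(\alpha)$, and let $p=\sum_j\alpha_j*P\phi_j$, which is a solution of \eqref{Wave}. The identity $\Xi_\zeta(\sigma^2)=0$ means that $p=\alpha*P\zeta$ in $(0,\infty)\times\omega$. In particular, $p$ vanishes in $[0,L]\times\omega$, so $p(t)\in\cC_\delta$ for all $t\leq L+\delta$. Setting
$$
	b(t)=\langle P(t)\zeta,h\rangle,\qquad c(t)=\langle p(t),h\rangle,
$$
we conclude that
\begin{equation}\label{Key}
	\nu(c)\geq L+\delta\qquad\hbox{and}\qquad\hat\alpha(\sigma)\big(\hat b(\sigma)-Q(\sigma^2)\big)=\hat c(\sigma)\quad\hbox{in }\Pi .
\end{equation}

\emph{Step 3. The entire function vanishes.} Let $\lambda_k>0$ be the eigenvalues of $-\Delta$, and let $x_k$ be the coordinates of $x\in H$ in a real orthonormal basis of eigenfunctions. Then
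$$
	\sigma\langle R(\sigma^2)x,x\rangle=\sum_k\frac{x_k^2}{\sigma+\lambda_k/\sigma}
$$
has non-negative real part in $\Pi$, and so does $1/\sigma$. By polarization, all the functions $\langle R(\sigma^2)x,x'\rangle$ are of bounded type. Hence so are $\hat\alpha$, $\hat b$ and $\hat c$. By \eqref{Key}, so is the holomorphic function $G(\sigma)=\hat b(\sigma)-Q(\sigma^2)$. If $G\not\equiv0$, then (i), (iv) and \eqref{Key} give
$$
	\mu(G)=\nu(\alpha)-\nu(c)\leq-\delta .
$$
In all cases, $G(\sigma)\to0$ as $\sigma\to+\infty$. The same is true of $\hat b$.

The even entire function $\sigma\mapsto Q(\sigma^2)$ is therefore of bounded type in $\Pi$, and tends to $0$ at both ends of the real axis. By (ii) and (iii), it vanishes identically. Now \eqref{Key} reads $\alpha*b=c$, and \eqref{Titchmarsh} yields $\nu(b)\geq\delta$. Thus $\langle\zeta,h\rangle=b'(0)=0$.\qed

\subsection{Proof of Corollary \ref{Cor-Heat}}

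For $\phi\in L^2(\Omega)\setminus\{0\}$ and a non-empty open set $\omega'\subset\Omega$, we have
\begin{equation}\label{Arrival}
	\nu\big((P\phi)|_{\omega'}\big)=d_\Omega(\omega',\supp\phi).
\end{equation}
The inequality $\geq$ is the finite speed of propagation. The other one follows from the Holmgren--John theorem \cite{John} (see also \cite{LL}): a solution of the homogeneous wave equation in $\R\times\Omega$ which vanishes in $(-t_0,t_0)\times\omega'$ also vanishes in $\{|t|+d_\Omega(x,\omega')<t_0\}$. We apply it to the odd extension in time of $P\phi$, whose velocity at $t=0$ is $\phi$.

We claim that, under \eqref{Sep}, every solution $p=\sum_j\theta_j*P\phi_j$ of \eqref{Wave} satisfies
\begin{equation}\label{NoCancel}
	\nu(p|_\omega)=t_*,\qquad\hbox{where }t_*=\min_j\,(\nu(\theta_j)+r_j).
\end{equation}
The inequality $\geq$ follows from \eqref{Arrival}. Assume that $t_*<\infty$, and let $j$ realize the minimum. Let $\omega'$ be the intersection of $\omega$ with a small open neighborhood of $x_j$, so that $d_\Omega(\omega',K_j)=r_j$ and $d_\Omega(\omega',K_i)>r_i$ for $i\neq j$. By \eqref{Titchmarsh} and \eqref{Arrival}, the restriction to $\omega'$ of the $j$-th term of $p$ starts exactly at time $t_*$, and all the other terms start strictly later. This proves \eqref{NoCancel}.

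Thus $p$ vanishes in $\omega$ up to time $t_0-\delta$ if and only if $\nu(\theta_j)\geq t_0-\delta-r_j$ for all $j$. Since $p(t_0)=\sum_j\int_0^{t_0}\theta_j(t_0-t)P(t)\phi_j\,dt$, and since $t_0$ and the $\theta_j$ are otherwise arbitrary,
\begin{equation}\label{C-delta}
	\overline{\cC_\delta}=\overline{\Span}\,\{P(t)\phi_j:\ 1\leq j\leq N,\ 0\leq t\leq r_j+\delta\}.
\end{equation}
So far, \eqref{UC} has not been used. Applied to \eqref{Zero-Sol}, it gives $\cV=\{0\}$. Moreover, $\phi_j=\lim_{t\to0}P(t)\phi_j/t$ belongs to $\overline{\cC_\delta}$. By Theorem \ref{Thm-Heat}, $Z_F=\bigcap_{\delta>0}\overline{\cC_\delta}$, so $Z_F^\perp$ is the closure of $\bigcup_{\delta>0}\cC_\delta^\perp$. Since $P(0)=0$ and $P'(t)=\cos(t\sqrt{-\Delta})$, this is the announced description.

Finally, the spaces $X_r=\Span\{P(t)\phi_1:\ 0\leq t\leq r\}$, for $0<r\leq r_1$, are contained in $Z_F$. If $r<r'\leq r_1$, formula \eqref{Arrival} with $\omega'=\{x\in\Omega:\ r<d_\Omega(x,K_1)<r'\}$ shows that $X_r\subsetneq X_{r'}$. Hence $\dim Z_F=\infty$.\qed

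\section{Examples}\label{Sec-Examples}

The first two examples verify condition (b) of Theorem \ref{Thm-Main}. The last two concern the space $Z_F$ for sensors measuring a mean temperature.

\subsection{Example 1. $F=\{0\}$ and $\W$ the space of all free trajectories}\label{Ex1}

Let $H=L^2(\mathbb T^d;\C)$, seen as a real space, $A=i\Delta$, and $B=\chi_\omega$ on $U=L^2(\omega;\C)$, where $\omega$ is a non-empty open subset of the standard torus. Take $\G=\{0\}$ and
$$
	\W=\{t\mapsto e^{tA}h:\ h\in H\},
$$
which is closed and infinite dimensional. The Schr\"odinger equation is observable from $\omega$ in any time, see \cite{AM}. In particular, $\norm h\leq C\norm{B^*e^{tA}h}_{L^2(0,T/2;U)}$.

For $w(t)=e^{tA}h$, we have $z[0,w](t)=(t-T)e^{tA}h$, so \eqref{Obs} holds with $\Lambda=0$. If $z[z_T,w]$ vanishes in $(0,T)\times\omega$, so does $w=\partial_tz-i\Delta z$. Observability gives first $h=0$, and then $z_T=0$. Hence \eqref{UC} holds, and Corollary \ref{Cor-F0} applies.

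\subsection{Example 2. Checking \eqref{UCF} for the heat equation}

Consider \eqref{Heat} with finitely many sensors, all vanishing in $\omega$. Let $\G$ and $\W$ be finite dimensional, and assume that
$$
	(g,w)\in\G\times\W\ \longmapsto\ w|_{(0,T)\times\omega}-(\partial_t+\Delta)g\in\mathscr D'((0,T)\times\omega)
$$
is injective. This is the condition under which \eqref{UC} is checked in \cite[Section 5.2]{Erv}, following \cite{Nak,MN}.

Every $y\in\mathscr C_c^\infty((0,T)\times\omega)$ is the trajectory of the control $u=(\partial_t-\Delta)y$, which belongs to $\cN$, and $y(T)=0$. If $(z_T,g,w)\in\cK_F$, then \eqref{Orth} gives $w=(\partial_t+\Delta)g$ in $(0,T)\times\omega$, so $g=0$ and $w=0$. Thus (b) holds. For all $g_*$ and $w_*$, the conditions \eqref{Proj}, \eqref{Final} and \eqref{AllTimes} can be met together, for all $\varepsilon>0$ and $E$, if and only if $y_1-\bar y(T)$ is orthogonal to the space \eqref{Formula}.

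\subsection{Example 3. Averages over polytopes}\label{Ex3}

Consider \eqref{Heat} with $d\geq2$. Let $\phi_j=\chi_{K_j}$, where $K_1,\dots,K_N\subset\Omega\setminus\overline\omega$ are disjoint compact convex polytopes with non-empty interiors. We check \eqref{UC} for $\G=\{0\}$ and $\W=L^2(0,T;F)$. This is a time dependent version of the Pompeiu property of polytopes, see \cite{BST}.

Let $z=z[z_T,w]$, with $w=\sum_j\theta_j(t)\chi_{K_j}$, vanish in $(0,T)\times\omega$. Solutions of the homogeneous backward heat equation are analytic in space, and $\Omega\setminus\bigcup_jK_j$ is connected. Hence $z$ vanishes outside the polytopes.

Let $e$ be a vector tangent to a facet of $K_j$, and let $\mathcal B$ be a small open ball centered at a point of the relative interior of this facet. In the connected open set $\mathring K_j\cup\mathcal B$, we have $\partial_ew=0$. So $\partial_ez$ solves the homogeneous equation there, and it vanishes in $\mathcal B\setminus K_j$. Hence $\partial_ez=0$ in $\mathring K_j$. Since $d\geq2$, these vectors $e$ span $\R^d$. As $z\in L^2(0,T;H^1_0(\Omega))$, we get $\nabla z=0$, so $z=0$. Thus $z_T=0$ and $w=0$.

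By \cite[Theorem 2.4]{Erv}, every target can then be approached from $y_0=0$ while the averages of $y$ over the $K_j$ remain arbitrarily small in $L^2(0,T)$. Suppose now that these averages must vanish, and that \eqref{Sep} holds. Then the targets which can be approached form the subspace of infinite codimension given by Corollary \ref{Cor-Heat}.

\subsection{Example 4. The average over a ball}

Consider \eqref{Heat} with $d\geq2$. Let $F$ be spanned by the indicator function $\phi$ of a ball $\mathcal B(x_0,r_0)$, where
$$
	0<r_0<\varrho:=\dist(x_0,\omega)<\dist(x_0,\partial\Omega).
$$
We claim that $Z_F$ is the space of functions in $L^2(\Omega)$ which are radial about $x_0$ and supported in $\overline{\mathcal B}(x_0,\varrho)$.

Let $\zeta$ be such a function. For $s>0$ and $a\in L^2(\omega)$, the function $v=R(s)Ba$ solves $\Delta v=sv$ in $\mathcal B(x_0,\varrho)$. Its mean on the sphere of radius $r<\varrho$ is therefore $m_s(r)v(x_0)$, where $m_s$ is positive and continuous on $[0,\varrho]$ and does not depend on $a$. Hence $\langle v,\zeta\rangle=\kappa(s)\langle v,\phi\rangle$, with $\kappa(s)$ independent of $a$. This is \eqref{Test}, so $\zeta\in Z_F$.

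For the converse, we use Theorem \ref{Thm-Heat}. By \eqref{C-delta} with $r_1=\varrho-r_0$, for small $\delta$ the elements of $\cC_\delta$ are radial and supported in $\overline{\mathcal B}(x_0,\varrho+\delta)$. Let $\psi\in V$ and $\Gamma$ be as in the proof of Lemma \ref{Lem-Lower}, and let $\pi$ be the characteristic polynomial of $\Gamma$. The distribution $\pi(\Delta)\psi=(\pi(\Delta)-\pi(\Gamma))\psi$ is a linear combination of the $\Delta^k\phi$. By ellipticity, $\psi$ is analytic in the connected set $\Omega\setminus\overline{\mathcal B}(x_0,r_0)$, so it vanishes there. For each rotation $O$ about $x_0$, the function $\psi-\psi\circ O$ has compact support and is annihilated by $\pi(\Delta)$. It is thus zero, and $\psi$ is radial. The claim follows from \eqref{Formula}.

In other words, starting from $0$ and keeping a zero mean temperature on $\mathcal B(x_0,r_0)$, one can approach exactly the targets whose spherical means about $x_0$ vanish for almost every radius less than $\varrho$. The necessity of this condition is a form of the balance law of Magnanini and Sakaguchi \cite{MS}. Theorem \ref{Thm-Heat} shows that there is no other obstruction.

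\section{Further comments}\label{Sec-Further}

\subsection{The case $\varepsilon=0$}

It is asked in \cite[Section 1]{Erv} whether null controllability and \eqref{UC} imply the observability inequality of \cite[Theorem 1.4]{Erv}, which yields null controllability under the constraints \eqref{Proj}. The answer is negative, already for $\dim\G=1$ and $\W=\{0\}$.

Indeed, take a system which is null and approximately controllable in time $T$ but not exactly controllable, such as \eqref{Heat}. Let $\Phi u=y_u(T)$ on $L^2(0,T;U)$. Then $\Phi^*z_T=B^*z[z_T,0]$ defines an injective operator whose range is not closed. Choose $g\in\overline{\Ran\Phi^*}\setminus\Ran\Phi^*$ and $\G=\R g$. Property \eqref{UC} holds, since $\Ran\Phi^*\cap\G=\{0\}$. But $g$ is orthogonal to $\Ker\Phi$, so no control with $\P_\G u=g$ steers $0$ to $0$. In particular, one cannot take $\varepsilon=0$ in Theorem \ref{Thm-Main}, even for $y_0=y_1=0$ and $F=\{0\}$.

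\subsection{Other sensors, and the cost of the controls}

The finite dimension of $F$ is used in the induction of Lemma \ref{Lem-Div} and in the determinants of Section \ref{Subsec-Det}. We do not treat infinitely many sensors, nor unbounded ones such as point values. Our proofs also give no bound on the norm of the controls as $\varepsilon\to0$. Finally, we do not determine for which sensors the intersection in \eqref{Formula} can be replaced by $\overline{\cV+\cC_0}$.

\end{document}
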